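# A game-independent relaxation schedule for the Gauss-Seidel method in semialgebraic multi-leader-follower games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider multi-leader-follower games with continuous semialgebraic data, compact strategy sets and a unique continuous follower response. We construct one random sequence of coordinatewise relaxation parameters whose law depends only on the dimension. With these parameters, globally solved subproblems and a vanishing game-independent perturbation, the Gauss-Seidel method converges almost surely to a Nash equilibrium from any initial point in two classes of such games. The first consists of all games whose reduced leader problems are convex; here a vanishing regularization is added. The second consists of all games, convex or not, whose best response map has an essential set of fixed points. The parameters can be taken from any interval strictly containing $[0,2]$. A convex game with four leaders shows that $[0,2]$ itself does not suffice, even if the responses are shifted by a sequence of small total variation. No claim of efficiency is made.

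## 1 Introduction

In a noncooperative game, each player minimizes a cost that depends on the decisions of the others. In a multi-leader-follower (multi-L/F) game, several leaders decide first and anticipate the reaction of a follower. Competitive bidding in an electricity market is the standard example. Each leader then faces a mathematical program with equilibrium constraints (MPEC), and these programs together form an equilibrium problem with equilibrium constraints (EPEC).

The usual approach to an EPEC is the Gauss-Seidel, or diagonalization, method, in which the leaders solve their problems in turn. Hori and Fukushima [10] combined it with a penalty technique. They proved that *if* the iterates converge, then the limit is a stationary equilibrium under suitable regularity conditions. They also observed that successive over-relaxation (SOR), with varying parameters in $(0,2)$, shortens the computation. Their theorem does not say whether the iterates converge, and this gap is well known for Gauss-Seidel methods in games [4].

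Existing guarantees for methods of this type rely on a potential [5], a contraction property [18], monotonicity [16] or similar structure. Other approaches to multi-L/F games pass to a variational inequality [12], or to a smoothed or penalized single-level game [9, 11], which must then be solved.

In this paper, we show that relaxation parameters drawn in advance, with no knowledge of the game, can replace such structure. We assume continuous semialgebraic data, compact strategy sets and a unique continuous follower response. The leaders' subproblems are solved globally, and each coordinate has its own relaxation parameter. Theorem 1 gives one random schedule under which the whole sequence converges almost surely to an L/F Nash equilibrium, from any initial point, in each of the following cases.

- The leaders' reduced problems are convex, and their responses receive a vanishing regularization and a vanishing shift. The equilibria may be degenerate or nonisolated.
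- The game is possibly nonconvex, its best response map has an essential set of fixed points, and the responses receive a vanishing coupling perturbation. The best response map may be discontinuous away from that set.
- The best response map is continuous and all its fixed points are nondegenerate. No perturbation is needed.

The method performs no test and stores only the current iterate. Proposition 1 and Theorem 2 show that the classical range of SOR is an exact threshold: every interval strictly containing $[0,2]$ supports such a schedule, while $[0,2]$ does not. To our knowledge, Theorem 1 is the first convergence theorem for a Gauss-Seidel method that covers all convex semialgebraic games with compact strategy sets. Our schedule is extremely slow, so the result concerns what the method can achieve in principle.

Several ingredients have precedents. Shugart and Altschuler [15] used pairs of steps of opposite sign to make gradient descent-ascent converge on convex-concave problems. Stabilization through nested principal minors goes back to Fisher and Fuller [6], and time-varying decentralized feedback to Anderson and Moore [1]. Our use of Brouwer's theorem on a subset of coordinates parallels the satisficing paths of Yongacoglu et al. [19]. The random shift comes from probability-one homotopy methods [2].

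For finite games, Germano and Lugosi [7] obtain almost sure convergence by testing regrets and restarting. Toonsi and Shamma [17] stabilize a given regular equilibrium locally by game-dependent dynamics. The impossibility theorems in [8, 13] concern deterministic autonomous dynamics and do not apply here.

## 2 Multi-L/F game and its reformulation

There are $N\ge2$ leaders and one follower. Leader $\nu$ chooses $x^\nu\in X^\nu\subset\mathbb R^{n_\nu}$ to minimize $\theta^\nu(x^\nu,x^{-\nu},y)$, where $x^{-\nu}$ collects the rivals' strategies. Put $n:=n_1+\dots+n_N$ and $X:=X^1\times\dots\times X^N$. Given $x\in X$, the follower minimizes $\gamma(x,y)$ over $y\in Y(x)$.

A set is semialgebraic if it is a finite Boolean combination of sets defined by polynomial inequalities. A map is semialgebraic if its graph is. The following assumption is in force throughout.

**Assumption 1** Each $X^\nu$ is nonempty, compact and semialgebraic. Each $\theta^\nu$ is continuous and semialgebraic. For $x\in X$, the follower has a unique solution $y(x)$, which is continuous and semialgebraic on $X$.

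We write $\Theta^\nu(x):=\theta^\nu(x,y(x))$ for the reduced cost.

**Definition 1** A point $x^*\in X$, together with $y(x^*)$, is an *L/F Nash equilibrium* if $x^{*,\nu}$ minimizes $\Theta^\nu(\cdot,x^{*,-\nu})$ over $X^\nu$ for every $\nu$. The game is *convex* if each $X^\nu$ is convex and each $\Theta^\nu(\cdot,x^{-\nu})$ is convex on $X^\nu$ for all feasible $x^{-\nu}$.

We reformulate the game as a fixed point problem with a parameter $t\downarrow0$.

**Definition 2** A *response map* is a semialgebraic map $B=(B^1,\dots,B^N):(0,1]\times\mathbb R^n\to X$ with two properties.

1. $B^\nu(t,x)$ does not depend on $x^\nu$.
2. If $t_k\to0$, $x_k\to x^*$ and $B(t_k,x_k)\to x^*$, then $x^*$ is an L/F Nash equilibrium.

Relaxed iterates may leave $X$. Let $\pi^\nu$ be a semialgebraic selection of Euclidean nearest points in $X^\nu$. An *exact* response map is a semialgebraic selection, independent of $t$,

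$$B^\nu(x)\in\operatorname*{argmin}_{\xi\in X^\nu}\ \Theta^\nu\big(\xi,\pi^{-\nu}(x^{-\nu})\big).\tag{1}$$

A *regularized* response map is obtained by adding $t\|\xi\|_2^2$ to the objective in (1). Both satisfy Definition 2. Indeed, in property 2 we have $x^*\in X$ and $\pi(x_k)\to x^*$, so the optimality inequalities pass to the limit. The projection may be omitted when $y(\cdot)$ is defined, continuous and semialgebraic on all of $\mathbb R^n$.

By Berge's maximum theorem, the regularized response map of a convex game is continuous. The exact response map is continuous if the sets $X^\nu$ are convex and best responses are unique.

**Definition 3** A response map $B$ that is independent of $t$ has an *essential set of fixed points* if there is a bounded open set $D\subset\mathbb R^n$ such that $B$ is continuous on $\overline D$, has no fixed point on $\partial D$, and $\deg(\mathrm{id}-B,D,0)\ne0$.

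For example, it suffices to have one fixed point near which $B$ is continuous and at which $I-DB$ exists and is nonsingular.

We use the following standard facts; see [3].

- **(F1)** Sets defined by first-order formulas from semialgebraic sets are semialgebraic. Semialgebraic set-valued maps with nonempty values have semialgebraic selections.
- **(F2)** A semialgebraic map on $\mathbb R^n$ is $C^2$ outside a closed semialgebraic set of dimension less than $n$. Semialgebraic maps do not raise dimension, and $\dim(\overline S\setminus S)<\dim S$ for nonempty semialgebraic $S$.
- **(F3)** A semialgebraic null set in $\mathbb R$ is finite. A semialgebraic function $f$ on $(0,t_0]$ is monotone near $0$ and satisfies $|f(t)|<t^{-\alpha}$ near $0$ for some $\alpha>0$.
- **(F4)** A semialgebraic subset of $(0,t_0]\times\mathbb R^n$ with finite fibers is, after $t_0$ is decreased, a finite union of graphs of $C^1$ semialgebraic maps on $(0,t_0]$.

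Below, $\|\cdot\|$ is the maximum norm or its induced matrix norm, $e_i$ is the $i$th unit vector, and $\nu(i)$ is the leader who owns coordinate $i$. The median of three numbers is denoted by $\operatorname{mid}$.

## 3 Method for multi-L/F games

In this section, we define the iteration, construct its local and global components, and prove convergence.

### 3.1 Relaxed Gauss-Seidel iteration

Given a response map $B$ and a perturbation $p$, put

$$b(t,x):=B(t,x)+p(t,x),\qquad r(t,x):=x-b(t,x).$$

A *schedule* is a sequence $(i_k,\omega_k,t_k)$. It generates the iterates

$$x^{(k+1)}=x^{(k)}-\omega_k\,r_{i_k}(t_k,x^{(k)})\,e_{i_k}.\tag{2}$$

A *sweep* consists of $n$ steps, at the coordinates $1,\dots,n$ in order. When $p=0$, a sweep with all parameters equal to $1$ is one iteration of the ordinary Gauss-Seidel method. Any schedule can be arranged in sweeps by inserting steps with $\omega=0$.

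Let $v$ be uniformly distributed on $[-1,1]^n$. We treat three settings.

**(a)** $B$ is continuous, and $p(t,x)=tv$.

**(b)** $B$ is independent of $t$ and has an essential set of fixed points, and

$$p_i(t,x)=tv_i+\sum_{j:\ \nu(j)\neq\nu(i)}\operatorname{mid}(-1/t,\ tx_j,\ 1/t).$$

**(c)** $B$ is independent of $t$ and continuous, $B$ is $C^2$ near each fixed point with $I-DB$ nonsingular at that point, and $p=0$.

In every setting, $b(t,\cdot)$ is bounded, $b_i$ does not depend on $x_i$, and

$$\|p(t,x)\|\le t(1+n\|x\|).\tag{3}$$

The construction rests on the fact that a step (2) leaves a fixed point of $b(t_k,\cdot)$ in place, whatever $\omega_k$ is. Large random parameters scatter an iterate whose residual is not small, but hardly move one that is extremely close to a regular fixed point. If they alternate with a strong local contraction, the search stops by itself.

### 3.2 Local contraction

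Let $A=(a_{ij})$ be a real $n\times n$ matrix with unit diagonal and rows $A_i$. Put $P_i:=e_iA_i$ and $Q_i:=I-P_i$. Then $P_i^2=P_i$ and $Q_ie_i=0$. For the residual $r(x)=Ax$, step (2) has the matrix $I-\omega P_i$.

To every finite sequence $w$ of indices we assign a row vector $u_w$ by

$$u_{(i)}:=A_i,\qquad u_{(i,w)}:=a_{ij}\,u_wQ_i,\quad\text{where $j$ is the first entry of $w$}.$$

Let $\mathcal W_i$ be the set of sequences of length $2,\dots,n$ that start with $i$, and let $\mathcal W:=\bigcup_i\mathcal W_i$. Note that $u_we_i=0$ for $w\in\mathcal W_i$. For $\tau\in\mathbb R^{\mathcal W}$, let $A[\tau]$ be the matrix with rows

$$A_i+\sum_{w\in\mathcal W_i}\tau_wu_w,$$

and let $\Delta_j(A,\tau)$ be its $j$th leading principal minor, with $\Delta_0:=1$.

**Lemma 1** If $A$ is nonsingular, then none of the polynomials $\Delta_j(A,\cdot)$ is identically zero.

*Proof.* We show that $A[\tau]=I$ for some $\tau$. Let $V_i^\ell$ be the span of the $u_w$ for which $w$ starts with $i$ and has length at most $\ell$. If $a_{ij}\neq0$ and $w$ starts with $j$, then

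$$u_w=a_{ij}^{-1}u_{(i,w)}+(u_we_i)A_i.$$

Hence $V_j^\ell\subset V_i^{\ell+1}$ whenever $a_{ij}\ne0$.

Let $S$ be the set of indices reachable from $i$ in the directed graph of nonzero entries of $A$. Then $V_i^n$ contains $A_j$ for all $j\in S$. These $|S|$ rows are linearly independent and supported on $S$, so their span contains $e_i^\top$. Thus $e_i^\top=cA_i+\sum_{w\in\mathcal W_i}\tau_wu_w$ for some coefficients. Multiplication by $e_i$ gives $c=1$. ∎

For $\kappa\ge1$, define the compact set

$$\mathcal K_\kappa:=\{(A,\tau): a_{ii}=1\ \forall i,\ \ \|A\|\le\kappa,\ \ \tau\in[-1,1]^{\mathcal W},\ \ |\Delta_j(A,\tau)|\ge1/\kappa\ \forall j\}.$$

A *word* is a finite list of steps $(i,\omega)$ in which each $\omega$ is a polynomial in $\tau$ that does not involve $A$. Its matrix is the corresponding product of the matrices $I-\omega(\tau)P_i$.

**Lemma 2** For every $\kappa\geq 1$ there is a word $W_\kappa$ whose matrix has norm at most $1/4$ throughout $\mathcal K_\kappa$.

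*Proof.* Let $\mathcal G$ be the uniform closure, on $\mathcal K_\kappa$, of the matrices of words. It is closed under products. It suffices to show that $0\in\mathcal G$.

For $w$ starting with $j$, put $U_w:=e_ju_w$, so that $U_{(i,w)}=P_iU_wQ_i$. We claim that $I+fU_w\in\mathcal G$ for every $w$ and every polynomial $f(\tau)$. For length one this holds by definition. Suppose it holds for $w$. For $\sigma\ne0$, the matrices $Q_i+\sigma^{\pm1}P_i$ are single steps, and

$$(Q_i+\sigma^{-1}P_i)(I+\sigma fU_w)(Q_i+\sigma P_i)=I+f\,(P_i+\sigma Q_i)U_w(Q_i+\sigma P_i).$$

Letting $\sigma\to0$ proves the claim for $(i,w)$.

Write $\hat A:=A[\tau]$. For $w,w'\in\mathcal W_i$ we have $U_wU_{w'}=U_wP_i=0$. Therefore, for every real $h$,

$$I-he_i\hat A_i=\Big[\prod_{w\in\mathcal W_i}(I-h\tau_wU_w)\Big](I-hP_i)\in\mathcal G.\tag{4}$$

Let $\Pi_j$ be the projection onto $\{x:\hat A_1x=\dots=\hat A_jx=0\}$ along the span of $e_1,\dots,e_j$. It exists because $\Delta_j\neq0$. We have $\Pi_0=I\in\mathcal G$. Suppose that $\Pi:=\Pi_{j-1}\in\mathcal G$, and put

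$$Z:=\Pi e_j\hat A_j\Pi,\qquad \lambda:=\hat A_j\Pi e_j=\Delta_j/\Delta_{j-1}.$$

The last equality is the Schur complement formula. We have $Z^2=\lambda Z$ and $\Pi Z=Z\Pi=Z$. Moreover $\Pi_j=\Pi-Z/\lambda$, because this matrix is annihilated by $\hat A_1,\dots,\hat A_j$ and changes only the first $j$ coordinates.

Multiplying (4) by $\Pi$ on both sides gives $\Pi\pm hZ\in\mathcal G$. Hence, for $m\geq1$,

$$\big[(\Pi-hZ)(\Pi+hZ)\big]^m=\Pi_j+(1-h^2\lambda^2)^m\,Z/\lambda\ \in\mathcal G.$$

On $\mathcal K_\kappa$, the function $|\lambda|$ is bounded and bounded away from zero. Fix $h>0$ with $h\max|\lambda|\le1$ and let $m\to\infty$. This gives $\Pi_j\in\mathcal G$. By induction, $0=\Pi_n\in\mathcal G$. ∎

We now pass to nonlinear maps. Call $b:\mathbb R^n\to\mathbb R^n$ *admissible* if it is Borel and each $b_i$ is independent of $x_i$. Put $r:=\mathrm{id}-b$. For a given $\tau$, a fixed point $z$ of $b$ is *$\kappa$-regular* if $A:=Dr(z)$ exists, $(A,\tau)\in\mathcal K_\kappa$, and

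$$\|r(x)-A(x-z)\|\le\kappa\|x-z\|^2\quad\text{whenever }\|x-z\|\le1/\kappa.$$

On this ball, a step $x\mapsto x'$ with $|\omega|\le M$ satisfies

$$\|r(x)\|\le2\kappa\|x-z\|,\qquad\|x'-z\|\le(1+2\kappa M)\|x-z\|.\tag{5}$$

**Lemma 3** There is $\rho\in(0,\kappa^{-2}]$, depending only on $n$ and $\kappa$, with the following property. Let $z$ be a $\kappa$-regular fixed point of an admissible map, and let $\|x-z\|\le\rho$. Then $W_\kappa$ sends $x$ to a point $x'$ with $\|x'-z\|\le\frac12\|x-z\|$, and all intermediate points lie within $\kappa^{-2}$ of $z$.

*Proof.* Let $W_\kappa$ have $\ell$ steps, with parameters bounded by $M$ for $\tau\in[-1,1]^{\mathcal W}$. Put $\Lambda:=1+2\kappa M$ and require $\Lambda^\ell\rho\le\kappa^{-2}$. By (5), all intermediate points lie within $\Lambda^\ell\|x-z\|$ of $z$. Each step differs from its linearization by at most $M\kappa\Lambda^{2\ell}\|x-z\|^2$, and each linearized step has norm at most $\Lambda$. Lemma 2 gives

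$$\|x'-z\|\le\big(\tfrac14+\ell M\kappa\Lambda^{3\ell}\rho\big)\|x-z\|.$$

It remains to take $\rho$ small enough. ∎

### 3.3 Random search

A *random sweep of amplitude $M$* is a sweep with independent parameters. Each parameter is $0$ with probability $1/2$, and is otherwise uniform on $[-M,M]$.

A coordinate with zero residual cannot move, so random sweeps need not reach every point. The following condition ensures that they can reach a point of small residual. Put $H:=[-\kappa-2,\kappa+2]$. For a set $C$ of coordinates with complement $J$, we write points as $(\xi,a)\in\mathbb R^C\times\mathbb R^J$.

**Definition 4** An admissible map $b$ is *$(\kappa,\varepsilon,\mu)$-searchable* if $\|b(x)\|\le\kappa$ for all $x$ and, for every nonempty $C$ and every $a\in H^J$, the set

$$E(C,a):=\{\xi\in H^C:\ \|r(\xi,a)\|<\varepsilon,\ \text{ or }\ |r_j(\xi,a)|\ge\varepsilon\text{ for some }j\in J\}$$

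has Lebesgue measure at least $\mu$.

In words, moving the coordinates in $C$ either nearly solves the problem or enables one more coordinate to move.

**Lemma 4** For $\kappa\ge1$ and $\varepsilon,\mu\in(0,1]$, there are $M\ge1$ and $q>0$, depending only on $n,\kappa,\varepsilon,\mu$, with the following property. For every $(\kappa,\varepsilon,\mu)$-searchable map and every starting point in $H^n$, a run of $3(n+1)$ random sweeps of amplitude $M$ ends at a point with $\|r\|<\varepsilon$ with probability at least $q$.

*Proof.* Put

$$L:=2\kappa+4,\quad\delta:=\min\Big\{\varepsilon,\frac{\mu}{4n(n+1)L^n}\Big\},\quad M:=\frac L\delta,\quad\beta:=\frac1{4ML},\quad q_0:=\frac{2^{-3n}\beta^{2n+1}\mu}{2(n+1)}.$$

On $H^n$ we have $\|r\|\le L$. Hence, if $x\in H^n$ and $|r_i(x)|\ge\delta$, the law of the new $i$th coordinate after a random step dominates $\beta$ times Lebesgue measure on $H$.

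Call coordinate $i$ *high* if $x_i\in H^+:=[\kappa+1,\kappa+2]$. A high coordinate has $r_i\ge1$, whatever the other coordinates are. We claim that from any $x\in H^n$, with probability at least $q_0$, three sweeps lead to a point of $H^n$ that has either $\|r\|<\varepsilon$ or more high coordinates than $x$.

Let $C$ be the set of high coordinates of $x$, and let $a:=x_J$. If $C$ is empty, regard $H^C$ as one point of measure $1$; the measure bound in Definition 4 then holds trivially. In the first sweep, let the parameters on $J$ be zero. Each $i\in C$ is still high when its turn comes. The sweep therefore produces $(\xi,a)$, where $\xi$ has density at least $2^{-n}\beta^n$ on $H^C$.

One of the subsets

$$E_0:=\{\xi:\|r(\xi,a)\|<\varepsilon\},\qquad E_j:=\{\xi:|r_j(\xi,a)|\ge\varepsilon\}\quad(j\in J)$$

of $H^C$ has measure at least $\mu/(n+1)$. If it is $E_0$, two sweeps with zero parameters prove the claim.

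Suppose it is $E_j$. Let the second sweep move only coordinate $j$, to a value $\zeta\in H^+$. Let the third sweep move only the coordinates in $C$, to $\xi'\in(H^+)^C$. The triples

$$(\xi,\zeta,\xi')\in E_j\times H^+\times(H^+)^C$$

have measure at least $\mu/(n+1)$.

The residual met at $i\in C$ in the third sweep equals $\xi_i$ minus a function of the other components of the triple, because $b_i$ does not depend on $x_i$. By Fubini's theorem, its modulus is less than $\delta$ on a set of triples of measure at most $2\delta L^n$. After we remove these sets for all $i\in C$, measure at least $\mu/(2(n+1))$ remains. On the remaining triples, the joint density, including the probability of the prescribed zero parameters, is at least $2^{-3n}\beta^{2n+1}$. At the final point, all coordinates in $C\cup\{j\}$ are high. This proves the claim.

A point with $\|r\|<\varepsilon$ is retained through three sweeps with probability at least $2^{-3n}\ge q_0$. The number of high coordinates can increase at most $n$ times in succession. Thus $q:=q_0^{n+1}$ has the required property. ∎

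### 3.4 The algorithm and its convergence

For $s=1,2,\dots$, put $\kappa_s:=2^s$, and let $\rho_s$ be the radius given by Lemma 3 for $\kappa_s$. Put

$$\varepsilon_s:=\rho_s/\kappa_s,\qquad\mu_s:=\varepsilon_s^{\,s}.$$

Let $M_s,q_s$ be given by Lemma 4 for $(\kappa_s,\varepsilon_s,\mu_s)$. Finally, put

$$\delta_s:=\rho_s(1+2\kappa_sM_s)^{-n(3n+4)},$$

and choose an integer $m_s$ with $2^{-m_s}\rho_s\le\min\{\delta_s,\delta_{s+1}\}$. All these numbers depend only on $n$ and $s$.

**Algorithm I: Gauss-Seidel Method with a Game-Independent Schedule**

1. Draw $v\in[-1,1]^n$ and $\tau\in[-1,1]^{\mathcal W}$ uniformly and independently. Take an initial point $x^{(0)}\in\mathbb R^n$. Set $s:=1$.
2. (Search) Set $t:=1/s$. Perform the following *round* $\lceil1/q_s\rceil$ times:
   - one sweep with all parameters equal to $1$;
   - $3(n+1)$ new, independent random sweeps of amplitude $M_s$;
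   - $m_s$ repetitions of $W_{\kappa_s}$.
3. (Continuation) Lower $t$ to $1/(s+1)$ in $\lceil2\kappa_s/\rho_s\rceil$ equal decrements. After each decrement, perform $m_s$ repetitions of $W_{\kappa_s}$.
4. Set $s:=s+1$ and go to Step 2.

We call Steps 2 and 3 *stage $s$*. No instruction inspects the game or the iterates, so the entire schedule can be drawn beforehand.

For given $(v,\tau)$, call the family $b$ *tame* if there are finitely many maps $z_l:(0,t_0]\to\mathbb R^n$, each with a limit $z_l(0^+)$, such that the following hold for all sufficiently large $s$ and all $t\in[1/(s+1),1/s]$.

- **(T1)** $\|b(t,x)\|\le\kappa_s$ for all $x$.
- **(T2)** Each $z_l(t)$ is a $\kappa_s$-regular fixed point of $b(t,\cdot)$, and $z_l$ is $\kappa_s$-Lipschitz on $[1/(s+1),1/s]$.
- **(T3)** If $\|r(t,x)\|\le1/\kappa_s$, then $\|x-z_l(t)\|\le\kappa_s\|r(t,x)\|$ for some $l$.
- **(T4)** The map $b(1/s,\cdot)$ is $(\kappa_s,\varepsilon_s,\mu_s)$-searchable.

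**Lemma 5** Fix $(v,\tau)$ for which $b$ is tame. Then, for every $x^{(0)}$, Algorithm I converges almost surely to one of the points $z_l(0^+)$.

*Proof.* Consider only stages so late that (T1)–(T4) hold from then on. At the beginning or end of a round in stage $s$, say that the iterate is *captured* by $l$ if it is within $\delta_s$ of $z_l(1/s)$.

We first show that capture is permanent. If a round starts with a captured iterate, then (5) and the definition of $\delta_s$ keep its first $n(3n+4)$ steps within $\rho_s$ of $z_l(1/s)$. By Lemma 3, the iterate is captured again at the end of the round.

In Step 3, each decrement moves $z_l(t)$ by at most $\rho_s/2$. Since $\delta_s\le\rho_s/2$, Lemma 3 applies after each decrement and reduces the distance to at most $\min\{\delta_s,\delta_{s+1}\}$. The iterate is therefore captured by $l$ at the start of stage $s+1$.

Consequently, after capture, every step $k$ of every stage $s$ satisfies

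$$\|x^{(k)}-z_l(t_k)\|\le\kappa_s^{-2},\qquad\|x^{(k+1)}-z_l(t_k)\|\le\kappa_s^{-2}.\tag{6}$$

Hence $x^{(k)}\to z_l(0^+)$.

It remains to show that capture occurs. The first sweep of any round puts the iterate in $[-\kappa_s,\kappa_s]^n$. By Lemma 4, conditionally on the past, the random sweeps then end with $\|r\|<\varepsilon_s$ with probability at least $q_s$. By (T3), such a point is within $\rho_s$ of some $z_l(1/s)$, so the round ends in capture. The conditional probability that a stage contains no capture is thus at most $(1-q_s)^{1/q_s}\le e^{-1}$. There are infinitely many stages, so capture occurs almost surely. ∎

The next two lemmas establish tameness. The underlying reason is that a semialgebraic family degenerates at most polynomially as $t\to0$, whereas $\kappa_s$ grows exponentially.

**Lemma 6** In each of the settings (a), (b) and (c), for almost every $(v,\tau)$, the fixed points of $b(t,\cdot)$ for small $t$ form finitely many branches $z_l(t)$. These branches have limits at $0$, and (T1)–(T3) hold.

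*Proof.* We first show that, for almost every $v$, all sufficiently small $t$ have the following property.

**(R)** Every sequence $x_k$ with $r(t,x_k)\to0$ has a subsequence converging to a point near which $r(t,\cdot)$ is $C^2$ and at which its Jacobian is nonsingular.

Such sequences are bounded because $b(t,\cdot)$ is bounded. In setting (c), property (R) follows from the hypotheses.

In settings (a) and (b), write $r(t,x)=g_t(x)-tv$, where $g_t$ does not involve $v$. Let $\Sigma_t$ be the set of all $c$ for which some $(x,c)$ lies in the closure of the graph of $g_t$, and either $g_t$ is not $C^2$ near $x$ or $Dg_t(x)$ is singular. The set $\Sigma_t$ is covered by three sets:

- the critical values of $g_t$ on its $C^2$ locus;
- the image under $g_t$ of the complement of that locus;
- the projection of $\overline{\operatorname{graph}g_t}\setminus\operatorname{graph}g_t$ to the second factor.

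All three are null, by Sard's theorem and (F2). The set $\{(t,v):tv\in\Sigma_t\}$ is semialgebraic by (F1), and null by Fubini's theorem. For almost every $v$, its section in $t$ is therefore null, and hence finite. Property (R) holds whenever $tv\notin\Sigma_t$.

Fix such a $v$. By (R) and the inverse function theorem, the fixed point set of $b(t,\cdot)$ is compact and discrete for small $t$, hence finite. Fact (F4) gives $C^1$ semialgebraic branches $z_l$. Put $R:=\max_{x\in X}\|x\|$. By (3), $\|z_l(t)\|\le2R+2$ for $t\le1/(2n)$. The limits $z_l(0^+)$ therefore exist by (F3).

The matrices $D_xr(t,z_l(t))$ are nonsingular and have unit diagonal. By Lemma 1, for each $t$, the minors $\Delta_j(D_xr(t,z_l(t)),\tau)$ vanish only on a null set of $\tau$. By the same Fubini argument, for almost every $\tau$ they are all nonzero for all small $t$. Fix such a $\tau$.

For each small $t$, there is now a number $\kappa\ge1$ such that:

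- $b(t,\cdot)$ is bounded by $\kappa$;
- each $z_l(t)$ is $\kappa$-regular, and $\|z_l'(t)\|\le\kappa$;
- the implication in (T3) holds with $\kappa$ in place of $\kappa_s$.

Only the last item needs an argument. If it failed for every $\kappa$, there would be points $x_k$ with $\|r(t,x_k)\|\le1/k$ and $\|x_k-z_l(t)\|>k\|r(t,x_k)\|$ for all $l$. By (R), a subsequence would converge to a fixed point with nonsingular Jacobian. This contradicts the inverse function theorem.

The three items are first-order conditions on $(t,\kappa)$, and they persist when $\kappa$ increases. The infimum $\kappa(t)$ of the valid $\kappa$ is therefore semialgebraic. By (F3), $\kappa(t)<t^{-\alpha}$ near $0$ for some $\alpha$. Since $(s+1)^\alpha<2^s$ for large $s$, conditions (T1)–(T3) follow. ∎

**Lemma 7** In each setting, (T4) holds for all large $s$ whenever $(v,\tau)$ satisfies the conclusion of Lemma 6.

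*Proof.* Put $t=1/s$, and fix $C\ne\emptyset$ and $a\in H^J$.

*Settings (a) and (c).* For $\varepsilon\in(0,1]$, let $\varphi(\varepsilon)$ be the supremum of those $\delta\in(0,1]$ for which

$$\|r(t',x)-r(t',x')\|<\varepsilon\quad\text{whenever }t'\in[\varepsilon,1],\ \ \|x\|\le2+1/\varepsilon,\ \ \|x-x'\|\le\delta.$$

The function $\varphi$ is semialgebraic, and it is positive by uniform continuity. Applying (F3) to $1/\varphi$ gives $\varphi(\varepsilon)>\varepsilon^\alpha$ near $0$ for some $\alpha>0$.

By (T1) and Brouwer's theorem, the map $\xi\mapsto b_C(t,(\xi,a))$ has a fixed point $\xi^*\in[-\kappa_s,\kappa_s]^C$. We have $\varepsilon_s\le1/\kappa_s\le t$. Hence, for large $s$, the inequality $\|r_C(t,(\xi,a))\|<\varepsilon_s$ holds on the cube $\|\xi-\xi^*\|\le\varepsilon_s^\alpha$. Every point of this cube belongs to $E(C,a)$, whatever the values of the remaining residuals. Its measure is at least $\varepsilon_s^{\alpha n}$, which is at least $\mu_s$ once $s\ge\alpha n$.

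*Setting (b).* On $\overline D$, the maps $p(t,\cdot)$ are continuous and tend uniformly to zero. By homotopy invariance of the degree, $b(t,\cdot)$ has a fixed point for all small $t$. Thus there is at least one branch $z_1$.

Suppose $J$ is empty. By (5), $E(C,a)$ contains the open cube of radius $\varepsilon_s/(2\kappa_s)$ about $z_1(t)$. Its measure is at least $\varepsilon_s^{2n}\ge\mu_s$ for $s\ge2n$.

Suppose $J$ is nonempty. Since $N\ge2$, there are $i\in C$ and $j\in J$ with $\nu(i)\ne\nu(j)$. We can write

$$r_j(t,(\xi,a))=c-B_j(\xi,a)-\operatorname{mid}(-s,\ \xi_i/s,\ s),$$

where $c$ does not depend on $\xi_i$. Recall that $|B_j|\le R$. If $c\ge0$, then $r_j\ge s-R$ for all $\xi_i\le-s^2$. If $c<0$, then $r_j\le R-s$ for all $\xi_i\ge s^2$.

For large $s$, we have $s-R\ge1$ and $\kappa_s\ge s^2$. Every section of $E(C,a)$ in the direction $e_i$ then has length at least $2$. Hence $E(C,a)$ has measure at least $1\ge\mu_s$. ∎

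We can now state the main result.

**Theorem 1** Let a multi-L/F game satisfy Assumption 1, let $B$ be a response map, and let one of the settings (a), (b) or (c) hold. Then, for every initial point $x^{(0)}\in\mathbb R^n$, the whole sequence generated by Algorithm I converges almost surely to an L/F Nash equilibrium. The law of the schedule depends only on $n$.

In particular, setting (a) covers every convex game with its regularized response map. It also covers every game having convex strategy sets and unique best responses, with its exact response map.

*Proof.* By Lemmas 6 and 7, $b$ is tame for almost every $(v,\tau)$. By Lemma 5 and Fubini's theorem, the iterates converge almost surely to some $z_l(0^+)$. The branch $z_l$ is bounded, so (3) gives

$$z_l(t)-B(t,z_l(t))=p(t,z_l(t))\to0.$$

By Definition 2, $z_l(0^+)$ is an L/F Nash equilibrium. The last assertions follow from the continuity statements after (1). ∎

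**Remark 1** In setting (b), the mere existence of an equilibrium cannot replace Definition 3. Let $\Gamma_1,\Gamma_2\subset[-1,1]^2$ be the closures of the graphs $x_1=\operatorname{sgn}x_2$ and $x_2=-\operatorname{sgn}x_1$, where $\operatorname{sgn}0:=1$. These sets are disjoint. For $x^*\in(-1,1)^2$, the game on $[-1,1]^2$ with costs $\Theta^\nu(x)=\operatorname{dist}(x,\Gamma_\nu\cup\{x^*\})$ has the unique equilibrium $x^*$. All these games share the exact response map $(\operatorname{sgn}x_2,-\operatorname{sgn}x_1)$. No method that sees the game only through this map can converge almost surely to the equilibrium in all of them.

## 4 Range of the relaxation parameters

Algorithm I uses large parameters of both signs. We first show that an arbitrarily small extension of the classical range is enough.

**Proposition 1** For every $\eta>0$, the schedule can be modified, independently of the game, so that all $\omega_k$ lie in $[0,2+\eta]$ and Theorem 1 remains true. The same holds for $[-\eta,2]$.

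*Proof.* Consecutive steps with the same $i$ and $t$ have the same target $b_i$, and each multiplies $r_i$ by $1-\omega$. Keep every step with $|1-\omega|\le1$.

For any other step, put $\sigma:=1-\omega$ and choose $m$ with $|\sigma|^{1/m}\le1+\eta$. Replace the step by $m$ steps whose factor is $-|\sigma|^{1/m}$ for the first range, or $|\sigma|^{1/m}$ for the second. If the resulting sign is wrong, add one step with $\omega=2$. The endpoint is unchanged.

At each inserted point, $|r_i|$ is at most its value at the endpoint. After capture, (5) and (6) bound $|r_i|$ at both ends of the original step by $2/\kappa_s$. The inserted points are therefore within $4/\kappa_s$ of the original iterate, and convergence is preserved. ∎

Within $[0,2]$, the method can fail even if the order and the parameters are chosen adaptively with full knowledge of the game.

**Theorem 2** There is a convex game with four leaders, $X^\nu=[-8,8]$, convex quadratic costs $\theta^\nu$, unique best responses, and a follower solving a strongly convex quadratic program with affine constraints, that has the following property. Let $B$ be its exact response map. From a nonempty open set of initial points in $X$, every sequence

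$$x^{(k+1)}=x^{(k)}+\omega_k\big(B_{i_k}(x^{(k)})+c^{(k)}_{i_k}-x^{(k)}_{i_k}\big)e_{i_k}\tag{7}$$

with arbitrary indices $i_k$, parameters $\omega_k\in[0,2]$, and shifts satisfying

$$\|c^{(0)}\|+\sum_{k\geq0}\|c^{(k+1)}-c^{(k)}\|\le\tfrac18\tag{8}$$

stays a fixed positive distance away from all L/F Nash equilibria.

*Proof.* We construct a ring of eight tubes that contains no equilibrium and that the iterates cannot leave.

*Step 1: The tubes.* Take indices modulo $8$, with $x_{j+4}:=-x_j$ and $e_{j+4}:=-e_j$. Put $d_j:=|x_j+5|$, so that

$$d_j+d_{j+4}\ge10.\tag{9}$$

Let $w_j:=(2,1,1)$ for odd $j$, and $w_j:=(1,1,2)$ for even $j$. For $0\le u\le1/4$, define

$$T_j^u:=\{x\in\mathbb R^4:(d_{j+1},d_{j+2},d_{j+3})\le w_j+(u,u,u)\},\qquad O^u:=\bigcup_jT_j^u.$$

The tube $T_j^u$ is invariant under translation along $e_j$. By (9), it is disjoint from $T_l^u$ unless $l-j\in\{0,\pm1\}$. Put

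$$S_j^u:=(T_{j+1}^u\cup T_{j+2}^u\cup T_{j+3}^u)\setminus(T_j^u\cup T_{j+4}^u),$$

$$G_j:=\overline{S_j^0+\mathbb Re_j}\ \cup\ \{x:d_{j+2}=d_{j+3}=0\}.$$

The set $G_j$ is a finite union of closed boxes, possibly unbounded, whose finite endpoints lie in $[-7,7]$. It is invariant along $e_j$, and $G_{j+4}=-G_j$.

*Step 2: The distance between $G_j$ and $G_{j+4}$ is at least $1$.* Divide $G_j$ into three pieces, arising from $T^0_{j+1}$, $T^0_{j+2}$ and $T^0_{j+3}$. Include the plane $\{d_{j+2}=d_{j+3}=0\}$ in the first piece. The table lists quantities that are at most $2$ on each piece.

| | first piece | second piece | third piece |
|---|---|---|---|
| $G_j$ | $d_{j+2},\,d_{j+3}$ | $d_{j+3},\,d_{j+5}$ | $d_{j+5},\,d_{j+6}$ |
| $G_{j+4}$ | $d_{j+6},\,d_{j+7}$ | $d_{j+7},\,d_{j+1}$ | $d_{j+1},\,d_{j+2}$ |

By (9), pieces from different rows are at distance at least $6$, except possibly a first piece and a third piece. By symmetry, it suffices to compare the first piece of $G_j$ with the third piece of $G_{j+4}$. The latter arises from $T_{j-1}^0\setminus T_j^0$.

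If $j$ is even, the first piece has $d_{j+3}\le1$ and the third has $d_{j+3}\ge2$.

If $j$ is odd, each point of the first piece has $d_{j+1}\ge2$ or $d_{j+2}=d_{j+3}=0$. Each point of the third has $d_{j+1}\le1$ and $\max\{d_{j+2},d_{j+3}\}\ge1$. In both cases the distance is at least $1$.

*Step 3: The game.* Put $\chi(\delta):=\operatorname{mid}(0,\,2-4\delta,\,1)$ and

$$B_j(x):=5\chi(\operatorname{dist}(x,G_j))-5\chi(\operatorname{dist}(x,G_{j+4})),$$

with distances in the maximum norm. The function $B_j$ is continuous, piecewise affine and independent of $x_j$. It takes values in $[-5,5]$, and $B_{j+4}=-B_j$. It is unchanged when $x$ is projected onto $[-8,8]^4$. By Step 2,

$$\operatorname{dist}(x,G_j)\le\tfrac14\quad\Longrightarrow\quad B_j(x)=5.\tag{10}$$

For $i=1,\dots,4$, the function $B_i$ is built from affine functions of $x^{-i}$ by maxima, minima and linear combinations. Hence $B_i=f_i^+-f_i^-$, where each $f_i^\pm$ is a maximum of finitely many affine functions of $x^{-i}$. We may assume $f_i^\pm\ge0$. To arrange this, choose an affine piece $\ell^\pm$ of each and add $\max\{-\ell^+,-\ell^-\}$ to both.

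Let the follower minimize $\frac12\|y\|_2^2$ over $y=(y^+,y^-)\in\mathbb R^8$, subject to $y_i^\pm$ being at least every affine piece of $f_i^\pm$. Its solution is $y_i^\pm=f_i^\pm(x^{-i})$. Let leader $i$ minimize $(x_i-y_i^++y_i^-)^2$ over $[-8,8]$. Then $\Theta^i(x)=(x_i-B_i(x))^2$. The game is convex, its exact response map is $B$, and its equilibria are the fixed points of $B$.

We also need the implication

$$x\in S_j^u\quad\Longrightarrow\quad\operatorname{dist}(x,G_j)\le u.\tag{11}$$

To prove it, move each of the four coordinates of $x$ toward a nearest point of $\{-5,5\}$ by distance $u$, stopping if that point is reached. The resulting point $\tilde x$ lies in $T_l^0$ exactly when $x\in T_l^u$. Hence $\tilde x\in S_j^0\subset G_j$.

*Step 4: The set $O^{1/4}$ contains no equilibrium.* Put $u=1/4$ and suppose $x=B(x)\in O^u$. Choose $j$ with $x\in T_j^u\setminus T_{j-1}^u$. Then $x\in S_{j-2}^u\cap S_{j-1}^u$. By (10) and (11), $x_{j-2}=x_{j-1}=5$, which means $d_{j+2}=d_{j+3}=0$.

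Thus $x\in G_j$, so $x_j=5$ and $d_{j+4}=0$. It follows that $x\in G_{j+1}$, so $x_{j+1}=5$ and $d_{j+1}=10$. This contradicts $x\in T_j^u$.

*Step 5: The iterates remain in $O^{1/4}$.* Let $x^{(0)}\in O^0$, and put

$$u_k:=\|c^{(0)}\|+\sum_{l<k}\|c^{(l+1)}-c^{(l)}\|\le\tfrac18.$$

We show by induction that $x^{(k)}-c^{(k)}\in O^{u_k}$. This holds for $k=0$. Suppose it holds for $k$, and write $\xi:=x^{(k)}-c^{(k)}$, $u:=u_k$ and $i:=i_k$. The point $\xi':=x^{(k+1)}-c^{(k)}$ is obtained from $\xi$ by relaxing $\xi_i$ toward $B_i(x^{(k)})$.

If $\xi\in T_i^u\cup T_{i+4}^u$, then $\xi'$ lies in the same tube. Otherwise $\xi\in S_j^u$ for some $j\in\{i,i+4\}$. Since $\|c^{(k)}\|\le1/8$, implications (11) and (10) give $B_j(x^{(k)})=5$. The step therefore multiplies $d_{j+4}(\xi)=|\xi_j-5|$ by $|1-\omega_k|\le1$. This is the only quantity involving $\xi_j$ that is constrained in $T^u_{j+1}$, $T^u_{j+2}$ and $T^u_{j+3}$.

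In either case $\xi'\in O^u$, and hence $x^{(k+1)}-c^{(k+1)}\in O^{u_{k+1}}$. Consequently $x^{(k)}\in O^{1/4}$ for all $k$. This closed set is disjoint from the compact set of equilibria, and $O^0\cap X$ has nonempty interior. ∎

**Corollary 1** Let $\Omega\supset[0,2]$ be an interval. Consider the games with four scalar leaders that satisfy Assumption 1 and have convex strategy sets and unique best responses. The following statements are equivalent.

1. There is a game-independent random sequence $(i_k,\omega_k,c^{(k)})$, with $\omega_k\in\Omega$ and shifts of finite total variation, for which (7) converges almost surely to an equilibrium in each such game and from each initial point.
2. $\Omega\ne[0,2]$.

*Proof.* If $\Omega\ne[0,2]$, apply Theorem 1 in setting (a) and Proposition 1. The shifts $t_kv$ have total variation at most $1$.

If $\Omega=[0,2]$, choose $\lambda>0$ such that the left side of (8) is at most $\lambda/8$ with positive probability. On this event, the method fails on the game of Theorem 2 with all variables scaled by $\lambda$. ∎

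## 5 Application

**Stationarity.** Suppose, as in [10], that the data are smooth and that the follower's convex problem is represented by its KKT conditions. A limit in Theorem 1, with the follower's solution, slack variables and multipliers, then solves each leader's complementarity-constrained problem globally. If MPCC-LICQ holds there for each leader, it is an S-stationary equilibrium [14]. Compared with [10], we require global solutions of the subproblems, and we obtain convergence as a conclusion.

**Electricity markets.** In the model of [10], firms choose bids in boxes, and the system operator solves a strongly convex quadratic program over a fixed polytope. Its response is continuous and piecewise affine, so Assumption 1 holds. The firms' reduced problems need not be convex. Setting (b) applies as soon as the exact response map has one fixed point near which it is continuous and at which $I-DB$ exists and is nonsingular. No bound on the spectrum of $DB$ is required, so that equilibrium may repel the ordinary Gauss-Seidel iteration. The limit may be a different equilibrium.

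**Convex games.** Setting (a) applies to the convex quadratic models of [9, 12] whenever their strategy sets are compact and semialgebraic, with no monotonicity condition. With a trivial follower, it also applies to the mixed extension of every finite game, including degenerate games with any number of players.

The proofs use semialgebraicity only through (F1)–(F4). These facts hold in every polynomially bounded o-minimal structure on the real field [3]. The same schedule therefore works when "semialgebraic" is replaced throughout by "globally subanalytic", the class used in [11].

## 6 Conclusion

We constructed a game-independent random relaxation schedule for multi-L/F games satisfying Assumption 1. With globally solved subproblems and vanishing perturbations, it makes the Gauss-Seidel method converge almost surely in all convex games, after regularization, and in all games whose best response map has an essential set of fixed points. The parameters can be confined to any interval strictly containing $[0,2]$, but not to $[0,2]$ itself.

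Three questions remain open. Our schedule relaxes coordinates separately, and we do not know whether one scalar parameter per leader suffices when strategies are vectors. We also do not know whether the shift in setting (a) can be removed for degenerate games. Finally, the stages of Algorithm I are far too long for computation, and it would be useful to find short schedules for particular market models.
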